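# NORM CONVERGENCE OF A HOMOTOPY METHOD FOR DISTRIBUTIONALLY ROBUST PDE-CONSTRAINED OPTIMIZATION WITH ANALYTIC DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the homotopy method of Milz and Ulbrich for the quadratic approximation of distributionally robust control problems. Its convergence theory in Hilbert spaces concerns weak limit points of global minimizers of smoothed problems. For problems with a Tikhonov term and completely continuous data, we show that weak limit points of bounded sequences of approximate stationary points are strong limit points and are stationary. If, in addition, the data are analytic and the admissible set is given by finitely many strictly feasible convex analytic inequalities, we establish Łojasiewicz-type error bounds that are uniform in the smoothing parameters. For such problems with bounded level sets, we prove that all iterates converge in norm, with finite length and a rate, provided that they pass a descent test and the tolerances satisfy a ratio bound and a summability condition. No second-order condition is required. For geometrically decreasing smoothing parameters, the summability condition is also necessary for convergence of all runs on all such problems. The results apply to the control of a steady Burgers' equation.

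**Key words.** PDE-constrained optimization under uncertainty, distributionally robust optimization, smoothing methods, homotopy method, Łojasiewicz–Simon inequality, error bounds

**AMS subject classifications.** 49J52, 49M37, 65K05, 90C15, 90C26, 90C48

## 1. Introduction

Distributionally robust optimization seeks decisions that perform well under every probability distribution in an ambiguity set. Milz and Ulbrich [13] consider the distributionally robust optimization problem (DROP)

$$\min_{u\in U_{\rm ad}}\ \sup_{P\in\mathcal P}\ \mathbb E_P[\widehat J(u,\xi)],\qquad \widehat J(u,\xi)=J(S(u,\xi),u,\xi). \tag{1.1}$$

Here $U_{\rm ad}$ is a nonempty, closed, convex subset of a real Hilbert space $U$, and $S(u,\xi)$ solves a partial differential equation (PDE) $e(y,u,\xi)=0$ with parameter $\xi\in\mathbb R^p$. The distributions in $\mathcal P$ satisfy a sub-Gaussian bound and the moment constraints

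$$\|\bar\Sigma^{-1/2}(\mathbb E_P[\xi]-\bar\mu)\|_2\le\Delta,\qquad \sigma_0\bar\Sigma\preccurlyeq{\rm Cov}_P[\xi]\preccurlyeq\sigma_1\bar\Sigma,$$

where $\bar\Sigma$ is positive definite, $\Delta>0$ and $0\le\sigma_0<\sigma_1$.

Put $g(u)=\bar\Sigma^{1/2}\nabla_\xi\widehat J(u,\bar\mu)$, $G(u)=\bar\Sigma^{1/2}\nabla_{\xi\xi}\widehat J(u,\bar\mu)\bar\Sigma^{1/2}$ and $\kappa=(\sigma_1-\sigma_0)/2$. A second-order expansion of $\widehat J(u,\cdot)$ about $\bar\mu$ leads to the approximated DROP

$$\min_{u\in U_{\rm ad}}\ \{\Psi(u)=\widehat J(u,\bar\mu)+\varphi(u)+\psi(u)\}, \tag{1.2}$$

where

$$\varphi(u)=\frac{\sigma_0}2\operatorname{tr}G(u)+\kappa\sum_{i=1}^p(\lambda_i(G(u)))_+,\qquad \psi(u)=\max_{\|s\|_2\le\Delta}\{g(u)^Ts+\tfrac12s^TG(u)s\}.$$

These are the optimal values of a semidefinite program and of a trust-region problem (TRP), and both are nonsmooth. The homotopy method of [12, 13] replaces $\Psi$ by smooth functions $\widetilde\Psi(\cdot;t_k)$ and drives $t_k$ to zero. The smoothing error is at most a multiple of a quantity $\gamma_k=\gamma(t_k)$ defined in (2.2).

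The convergence theorem [13, Thm. 4.1] states that weak limit points of *global minimizers* of the smoothed problems solve (1.2). These problems are nonconvex, and an implementation only computes stationary points up to a tolerance $\varepsilon_k$. The theorem does not cover such iterates, and it gives neither norm convergence, nor a single limit, nor a rate. Local convergence is named as future work in [13, sect. 8].

We obtain the following results for problems with a Tikhonov term and completely continuous data (Assumption 2.1).

1. Bounded sequences of approximate stationary points are relatively compact in norm, and their limit points are stationary for (1.2) (Theorem 3.1). This holds for every closed convex $U_{\rm ad}$.
2. For analytic data and finitely many strictly feasible convex analytic constraints (Assumption 2.2), bounded sequences of approximate stationary points approach the stationary set at a Hölder rate in $\varepsilon_k+\gamma_k$ (Theorem 3.2). For convergent sequences, a second-order condition at the limit makes the exponent strictly larger than $1/2$ (Corollary 3.5).
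3. Suppose, moreover, that the level sets are bounded, the iterates pass a descent test, $\varepsilon_{k-1}/\varepsilon_k$ is bounded, and
$$\sum_{k\ge2}\frac{\gamma_{k-1}-\gamma_k}{\varepsilon_k}<\infty. \tag{1.3}$$
Then the whole sequence has finite length and converges in norm to a stationary point, with a rate (Theorem 4.1). This is our main result. It allows nonisolated stationary points and nonunique multipliers, and every decreasing parameter sequence admits suitable tolerances.
4. For geometrically decreasing parameters, (1.3) is the exact condition for this class of problems and iterations (Theorem 5.1). Solving the smoothed problems exactly can force divergence (Example 5.2).

In finite dimensions, stationarity of the limit points of the homotopy method is proved in [12, Thm. 6.2]; see [4] for smoothing methods in general. Kouri and Surowiec [9] prove consistency of minimizers and stationary points for smoothed risk-averse control problems. Our first result is of this kind, and its proof uses a familiar projection argument.

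Convergence of all iterates under vanishing smoothing has been studied recently. Xu, Pong and Sze [20] prove it for a smoothing moving balls method in the finite-dimensional convex case. The closest works on nonconvex problems are those of Xu, Li and Pong [19] and of Tao [17]; counterexamples for splitting methods are given in [16]. The results in [17, 19] concern single-loop algorithms with suitable parameter schedules, and they assume a Kurdyka–Łojasiewicz property. In our setting an inequality of this type has to be proved. The control space is infinite dimensional, and the smoothing involves $\exp(\lambda_i/\tau)$ with $\tau\to0$, so the usual semialgebraic and subanalytic criteria do not apply.

Our proof uses one analytic function $\mathcal L$, which depends on $u$ and on finitely many auxiliary variables but not on $t$. We show that an $\varepsilon$-stationary point of any smoothed problem lifts to a point where $\|\nabla\mathcal L\|=O(\varepsilon+\gamma)$. The Łojasiewicz–Simon inequality [8, 15] for $\mathcal L$ then controls all smoothed problems at once.

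Matrix factorizations of the kind we use go back to [3]. Auxiliary smooth functions with eigenvectors or squared multipliers as variables are used in [6, 11] to derive Łojasiewicz inequalities for polynomial max-functions. Our descent test is modeled on [1] and on Ekeland's principle [7]. The new step is the residual bound for smoothed problems (Lemma 3.3). Its linear dependence on $\gamma$ leads to the sharp condition (1.3).

**Outline.** Section 2 contains the assumptions and the algorithm. We derive the error bounds in section 3 and the main theorem in section 4. Section 5 addresses sharpness, section 6 gives applications, and section 7 concludes.

**Notation.** We identify $U$ with its dual. The normal cone of $U_{\rm ad}$ at $u$ is $N(u)$. The space $\mathbb S^p$ of symmetric matrices carries the Frobenius product $\bullet$ and norm $\|\cdot\|_F$, and $\lambda_i(A)$ are the eigenvalues of $A\in\mathbb S^p$. Scalar functions act on $\mathbb S^p$ through the eigenvalues, and $(\cdot)_+=\max\{0,\cdot\}$. We write $X=\mathbb R\times\mathbb R^p\times\mathbb S^p$, with inner product $\langle\cdot,\cdot\rangle$. Analytic means real analytic. The constant $C>0$ may change between occurrences.

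## 2. Homotopy Method with Inexact Subproblem Solutions

We state our assumptions, write $\Psi$ as a maximum of smooth functions, and recall the smoothing functions of [12, 13].

### 2.1. Assumptions and Stationary Points

*Assumption 2.1.* There are $\alpha>0$ and an open set $O\supset U_{\rm ad}$ such that

$$F:O\to X,\qquad F(u)=\big(\widehat J(u,\bar\mu)-\tfrac\alpha2\|u\|^2,\ g(u),\ G(u)\big),$$

is continuously differentiable. If $u_k\rightharpoonup u$ with $u_k,u\in O$, then $F(u_k)\to F(u)$ and $DF(u_k)\to DF(u)$ in norm.

*Assumption 2.2.* The mapping $F$ is analytic, and $U_{\rm ad}=\{u\in U: c_i(u)\le0,\ i=1,\dots,n\}$ with $n\ge0$. The functions $c_i:U\to\mathbb R$ are convex and analytic, and some $u^\circ\in U$ satisfies $c_i(u^\circ)<0$ for all $i$.

*Assumption 2.3.* The set $U_{\rm ad}$ is bounded, or $\Psi$ is coercive on $U_{\rm ad}$.

Assumption 2.1 holds in compact embedding settings like that of [13, Rem. 3.15]; see Proposition 6.1. By weak compactness, it implies that $F$ and $DF$ are bounded on bounded subsets of $U_{\rm ad}$. Assumption 2.2 admits $U_{\rm ad}=U$, balls, and polyhedra with interior points. It does not admit pointwise bounds in $L^2$. Assumption 2.3 is taken from [13].

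Let $K\subset X$ be the compact semialgebraic set of all points

$$w[M,s,B]=\big(1,\ s,\ \tfrac{\sigma_0}2I+\kappa M+\tfrac12(ss^T+BB^T)\big)$$

with $0\preccurlyeq M\preccurlyeq I$, $s\in\mathbb R^p$, $B\in\mathbb R^{p\times p}$ and $\|s\|_2^2+\|B\|_F^2\le\Delta^2$. We define

$$h(x)=\max_{w\in K}\langle w,x\rangle,\qquad L(u,w)=\tfrac\alpha2\|u\|^2+\langle w,F(u)\rangle .$$

The function $h$ is convex, Lipschitz continuous and semialgebraic.

**Lemma 2.4.** *If Assumption 2.1 holds, then for all $u\in O$,*

$$\Psi(u)=\max_{w\in K}L(u,w)=\tfrac\alpha2\|u\|^2+h(F(u)). \tag{2.1}$$

*Proof.* Write $g=g(u)$ and $G=G(u)$. The maximum of $G\bullet M$ over $0\preccurlyeq M\preccurlyeq I$ is $\sum_i(\lambda_i(G))_+$. It remains to show that the maximum of $g^Ts+\frac12G\bullet(ss^T+BB^T)$ is $\psi(u)$. The choice $B=0$ shows that it is at least $\psi(u)$.

Conversely, let $(s,B)$ be feasible, and let $v$ be a unit eigenvector for $\lambda_{\max}(G)$ with $g^Tv\ge0$. Define

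$$s'=s-(v^Ts)v+\big((v^Ts)^2+\|B\|_F^2\big)^{1/2}v.$$

Then $\|s'\|_2\le\Delta$, $g^Ts'\ge g^Ts$, and $s'^TGs'=s^TGs+\lambda_{\max}(G)\|B\|_F^2\ge G\bullet(ss^T+BB^T)$. ∎

We call $u\in U_{\rm ad}$ *stationary* for (1.2) if $-\nabla_uL(u,w)\in N(u)$ for some $w\in\partial h(F(u))$, and we call such a $w$ a *multiplier*. Stationarity implies $\Psi'(u;v-u)\ge0$ for all $v\in U_{\rm ad}$. The set of stationary points is denoted by $\mathcal S$. Every $w\in K$ with $L(u,w)=\Psi(u)$ belongs to $\partial h(F(u))$.

### 2.2. Smoothing Functions

For $t=(\tau,\nu,\eta)>0$, we put

$$\gamma(t)=\tau+\sqrt\nu+\eta \tag{2.2}$$

and $E(A;\eta)=\eta\ln\sum_i\exp(\lambda_i(A)/\eta)$. Abbreviating $g=g(u)$, $G=G(u)$ and $E=E(G;\eta)$, the smoothing functions of [13, sect. 2] are

$$\tilde\varphi(u;\tau)=\frac{\sigma_0}2\operatorname{tr}G+\kappa\tau\sum_{i=1}^p\ln\big(1+\exp(\lambda_i(G)/\tau)\big),$$

$$\tilde\psi(u;\nu,\eta)=\max_{\|s\|_2^2+a^2+b^2\le\Delta^2}\big\{g^Ts+\sqrt{2\nu}\,(a+b)+\tfrac12s^TGs+\tfrac12Eb^2\big\}. \tag{2.3}$$

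The smoothed DROP is

$$\min_{u\in U_{\rm ad}}\ \{\widetilde\Psi(u;t)=\widehat J(u,\bar\mu)+\tilde\varphi(u;\tau)+\tilde\psi(u;\nu,\eta)\}. \tag{2.4}$$

We also need the matrices

$$M=(I+\exp(-G/\tau))^{-1},\qquad T=\exp((G-EI)/\eta). \tag{2.5}$$

They satisfy $0\prec M\prec I$, $T\succ0$ and $\operatorname{tr}T=1$. The next lemma is essentially contained in [12, 13]. We prove it in the form needed here.

**Lemma 2.5.** *Let Assumption 2.1 hold, $u\in O$ and $t>0$.*

(a) *The TRP (2.3) has a unique solution $(s,a,b)$. It satisfies $a,b>0$ and, for some $\omega>0$,*

$$g+Gs=\omega s,\qquad \omega a=(\omega-E)b=\sqrt{2\nu},\qquad \|s\|_2^2+a^2+b^2=\Delta^2. \tag{2.6}$$

(b) *The function $\widetilde\Psi(\cdot;t)$ is continuously differentiable, and $\nabla\widetilde\Psi(u;t)=\nabla_uL(u,w(u;t))$, where $w(u;t)=w[M,s,bT^{1/2}]\in K$.*

(c) *With a constant $C_0$ depending only on $\kappa$, $p$ and $\Delta$,*

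$$L(u,w(u;t))\le\Psi(u)\le\widetilde\Psi(u;t)\le L(u,w(u;t))+C_0\gamma(t). \tag{2.7}$$

(d) *The function $\widetilde\Psi(u;\cdot)$ is nondecreasing in each of $\tau$, $\nu$ and $\eta$.*

*Proof.* (a) Let $\widetilde H={\rm Diag}(G,0,E)$ and $\tilde g=(g,\sqrt{2\nu},\sqrt{2\nu})$. By the optimality conditions for TRPs [14], each solution $\tilde s=(s,a,b)$ satisfies

$$(\omega I-\widetilde H)\tilde s=\tilde g,\qquad \omega I-\widetilde H\succcurlyeq0,\qquad \omega(\Delta-\|\tilde s\|_2)=0$$

for some $\omega\ge0$. The last two rows of the linear system give $\omega>0$, $\omega>E$ and $a,b>0$. This proves (2.6). Since $E\ge\lambda_{\max}(G)$, the matrix $\omega I-\widetilde H$ is positive definite, and so the solution is unique.

(b) The gradients of $A\mapsto\tau\sum_i\ln(1+\exp(\lambda_i(A)/\tau))$ and of $E(\cdot;\eta)$ at $G$ are $M$ and $T$ [10]. The solution of (2.3) is unique, hence continuous in $(g,G)$. Danskin's theorem and the chain rule yield the assertion.

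(c) The first inequality follows from (2.1). The second follows from $\tau\ln(1+\exp(x/\tau))\ge x_+$ and the choice $a=b=0$ in (2.3). Let $m_i$ and $\pi_i$ be the eigenvalues of $M$ and $T$, and define

$$H_M=-\sum_i\big[m_i\ln m_i+(1-m_i)\ln(1-m_i)\big],\qquad H_T=-\sum_i\pi_i\ln\pi_i.$$

Then $0\le H_M\le p\ln2$ and $0\le H_T\le\ln p$. Moreover,

$$\tau\sum_i\ln(1+\exp(\lambda_i(G)/\tau))-G\bullet M=\tau H_M,\qquad E-G\bullet T=\eta H_T.$$

Hence

$$\widetilde\Psi(u;t)-L(u,w(u;t))=\kappa\tau H_M+\sqrt{2\nu}(a+b)+\tfrac12b^2\eta H_T\le C_0\gamma(t).$$

(d) We have $\partial_\tau\tilde\varphi=\kappa H_M\ge0$ and $\partial_\eta E=H_T\ge0$. Since $a,b>0$, increasing $\nu$ or $\eta$ does not decrease the objective of (2.3) at the current maximizer. ∎

### 2.3. The Algorithm

We measure stationarity for (2.4) by

$$\chi(u;t)={\rm dist}\big(-\nabla\widetilde\Psi(u;t),N(u)\big),$$

which equals $\|\nabla\widetilde\Psi(u;t)\|$ if $U_{\rm ad}=U$.

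> **Algorithm 2.1** (Inexact homotopy method)
>
> Choose $u_0\in U_{\rm ad}$, $\rho\in(0,1)$, componentwise nonincreasing parameters $0<t_k\to0$, and nonincreasing tolerances $0<\varepsilon_k\to0$.
>
> For $k=1,2,\dots$, compute $u_k\in U_{\rm ad}$ such that
> $$\chi(u_k;t_k)\le\varepsilon_k, \tag{2.8}$$
> $$\widetilde\Psi(u_k;t_k)+\rho\varepsilon_k\|u_k-u_{k-1}\|\le\widetilde\Psi(u_{k-1};t_k). \tag{2.9}$$

Compared with [13, Alg. 2.1], we allow inexact solutions and add the descent test (2.9).

*Remark 2.6.* Let Assumptions 2.1 and 2.3 hold.

(a) Each step can be carried out. The function $\widetilde\Psi(\cdot;t_k)+\rho\varepsilon_k\|\cdot-u_{k-1}\|$ is weakly lower semicontinuous and has bounded level sets in $U_{\rm ad}$. It therefore has a minimizer, which satisfies (2.8) and (2.9). More generally, any $v\in U_{\rm ad}\setminus\{u_{k-1}\}$ is acceptable if this penalized function is no larger at $v$ than at $u_{k-1}$ and its stationarity measure at $v$ is at most $(1-\rho)\varepsilon_k$. Thus any monotone solver may be applied to the penalized function.

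(b) Let $U_{\rm ad}=U$. Suppose that an inner solver starts at $v_0=u_{k-1}$, stops at the first iterate satisfying (2.8), and obeys the descent condition of [1],

$$\widetilde\Psi(v_j;t_k)-\widetilde\Psi(v_{j+1};t_k)\ge\rho\|\nabla\widetilde\Psi(v_j;t_k)\|\,\|v_{j+1}-v_j\|.$$

Every step is taken at a point whose gradient norm exceeds $\varepsilon_k$. Summing over $j$ shows that (2.9) holds automatically, even with $\|u_k-u_{k-1}\|$ replaced by the length of the inner path. This covers Armijo line searches along directions that satisfy a uniform angle condition.

## 3. Error Bounds for Approximate Stationary Points

The results of this section do not use the descent test. We write

$$r(u;t)=\chi(u;t)+\gamma(t).$$

### 3.1. Strong Limit Points

**Theorem 3.1.** *Let Assumption 2.1 hold, and let $u_k\in U_{\rm ad}$ satisfy $r(u_k;t_k)\to0$ and $u_k\rightharpoonup\bar u$. Then $u_k\to\bar u$ in norm, $\bar u\in\mathcal S$, and every limit point of $(w(u_k;t_k))$ is a multiplier at $\bar u$.*

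*Proof.* We have $\bar u\in U_{\rm ad}$. Put $w_k=w(u_k;t_k)$. Choose $n_k\in N(u_k)$ such that

$$v_k=\alpha u_k+DF(u_k)^*w_k+n_k$$

has norm $\chi(u_k;t_k)$. With the metric projection ${\rm Proj}$ onto $U_{\rm ad}$,

$$u_k={\rm Proj}(u_k+n_k/\alpha)={\rm Proj}\big((v_k-DF(u_k)^*w_k)/\alpha\big).$$

Consider any subsequence along which $w_k\to\bar w\in K$. Since $v_k\to0$ and $DF(u_k)\to DF(\bar u)$, this subsequence of $(u_k)$ converges in norm to ${\rm Proj}(-DF(\bar u)^*\bar w/\alpha)$. The limit must equal $\bar u$, which means $-\nabla_uL(\bar u,\bar w)\in N(\bar u)$. Passing to the limit in (2.7) gives $L(\bar u,\bar w)=\Psi(\bar u)$. Hence $\bar w$ is a multiplier.

As $K$ is compact, every subsequence contains a further subsequence of this type. Therefore $u_k\to\bar u$. ∎

Global minimizers of (2.4) satisfy $\chi=0$. Under Assumption 2.1, the weak limit points in [13, Thm. 4.1] are thus strong limit points.

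### 3.2. Error Bounds Uniform in the Smoothing Parameters

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold, and let $R>0$. There exist a finite set $V\subset\Psi(\mathcal S)$, exponents $\theta,\beta\in(0,1]$, and constants $C>0$, $\delta\in(0,1]$ with the following property. For all $u\in U_{\rm ad}$ and $t>0$ with $\|u\|\le R$ and $r(u;t)\le\delta$,*

$${\rm dist}\big(L(u,w(u;t)),V\big)\le C\,r(u;t)^{1+\theta}, \tag{3.1}$$

$${\rm dist}\big(\widetilde\Psi(u;t),V\big)\le C\big(\chi(u;t)^{1+\theta}+\gamma(t)\big), \tag{3.2}$$

$${\rm dist}(u,\mathcal S)\le C\,r(u;t)^\beta. \tag{3.3}$$

The proof relies on Lemmas 3.3, 3.4 and A.1. We introduce the variable $z=(A_1,A_2,\Lambda,s,a,B,\omega,\zeta)$, where

$$A_1,A_2,B\in\mathbb R^{p\times p},\quad \Lambda\in\mathbb S^p,\quad s\in\mathbb R^p,\quad a,\omega\in\mathbb R,\quad \zeta\in\mathbb R^n.$$

It ranges over a Euclidean space $\mathcal Z$. We define $\mathcal L:O\times\mathcal Z\to\mathbb R$ by

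$$\begin{aligned}\mathcal L(u,z)={}&L\big(u,w[A_1A_1^T,s,B]\big)-\kappa\Lambda\bullet(A_1A_1^T+A_2A_2^T-I)\\&-\frac\omega2\big(\|s\|_2^2+a^2+\|B\|_F^2-\Delta^2\big)+\sum_{i=1}^n\zeta_i^2c_i(u),\end{aligned}\tag{3.4}$$

where the formula for $w[\cdot]$ is used for arbitrary arguments. The function $\mathcal L$ is analytic and does not depend on $t$.

**Lemma 3.3.** *Let Assumptions 2.1 and 2.2 hold, and let $R>0$. There is $C>0$ such that, for all $u\in U_{\rm ad}$ and $t>0$ with $\|u\|\le R$ and $r(u;t)\le1$, some $z=z(u;t)\in\mathcal Z$ satisfies*

$$\|z\|\le C,\qquad \mathcal L(u,z)=L(u,w(u;t)),\qquad \|\nabla\mathcal L(u,z)\|\le C\,r(u;t).$$

*Proof.* Take $M,T$ from (2.5) and $s,a,b,\omega$ from (2.6). Set

$$A_1=M^{1/2},\qquad A_2=(I-M)^{1/2},\qquad \Lambda=G_+,\qquad B=bT^{1/2}.$$

Let $n_u$ be the projection of $-\nabla\widetilde\Psi(u;t)$ onto $N(u)$. By Slater's condition, there is $\zeta\in\mathbb R^n$ with $n_u=\sum_i\zeta_i^2\nabla c_i(u)$ and $\zeta_ic_i(u)=0$ for all $i$. The last three terms in (3.4) vanish at this point, so $\mathcal L(u,z)=L(u,w(u;t))$.

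Next we bound $z$. The quantities $g$, $G$, $E$ and $\nabla\widetilde\Psi(u;t)$ are bounded uniformly over the pairs $(u,t)$ considered. Hence only $\omega$ and $\zeta$ need attention. From (2.6),

$$\omega\Delta^2=g^Ts+s^TGs+\sqrt{2\nu}(a+b)+Eb^2\le C.$$

Convexity of the $c_i$ and complementarity give

$$\sum_i\zeta_i^2|c_i(u^\circ)|\le(n_u,u-u^\circ)_U\le\|\nabla\widetilde\Psi(u;t)\|\,\|u-u^\circ\|\le C.$$

It remains to estimate the gradient. By construction and Lemma 2.5(b), $\|\nabla_u\mathcal L\|=\chi(u;t)$. The partial gradients with respect to $\Lambda$, $\omega$ and $\zeta$ vanish. By (2.6),

$$\nabla_s\mathcal L=g+Gs-\omega s=0,\qquad \nabla_a\mathcal L=-\omega a=-\sqrt{2\nu}.$$

The remaining partial gradients are

$$\nabla_{A_1}\mathcal L=2\kappa(G-G_+)M^{1/2},\qquad \nabla_{A_2}\mathcal L=-2\kappa G_+(I-M)^{1/2},$$

$$\nabla_B\mathcal L=(G-\omega I)B=b(G-EI)T^{1/2}-\sqrt{2\nu}\,T^{1/2}.$$

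All matrices in these formulas are diagonal in an eigenbasis of $G$. We use the elementary bound

$$x\exp(-x/(2\ell))\le\ell\qquad\text{for } x\ge0,\ \ell>0. \tag{3.5}$$

Write $\lambda_i=\lambda_i(G)$. If $\lambda_i<0$, then $m_i\le\exp(-|\lambda_i|/\tau)$, and (3.5) gives $|\lambda_i|\sqrt{m_i}\le\tau$. If $\lambda_i>0$, then $1-m_i\le\exp(-\lambda_i/\tau)$, and so $\lambda_i\sqrt{1-m_i}\le\tau$. Finally, $\pi_i=\exp(-(E-\lambda_i)/\eta)$ with $E\ge\lambda_i$, and so $(E-\lambda_i)\sqrt{\pi_i}\le\eta$. Since $b\le\Delta$ and $\|T^{1/2}\|_F=1$, we obtain

$$\|\nabla_{A_1}\mathcal L\|_F,\ \|\nabla_{A_2}\mathcal L\|_F\le2\kappa\sqrt p\,\tau,\qquad \|\nabla_B\mathcal L\|_F\le\Delta\sqrt p\,\eta+\sqrt{2\nu}.$$

Adding the estimates completes the proof. ∎

Critical points of $\mathcal L$ need not correspond to stationary points of (1.2). We single out the relevant ones by means of

$$d(u,z)=|\Psi(u)-\mathcal L(u,z)|+\sum_{i=1}^n(c_i(u))_+ .$$

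**Lemma 3.4.** *Let Assumptions 2.1 and 2.2 hold, and let $(u,z)\in O\times\mathcal Z$.*

(a) *The Hessian $\nabla^2\mathcal L(u,z)$ is a Fredholm operator.*

(b) *If $\nabla\mathcal L(u,z)=0$ and $d(u,z)=0$, then $u\in\mathcal S$.*

*Proof.* Put $w=w[A_1A_1^T,s,B]$.

(a) The block $\nabla_{uu}\mathcal L$ is the sum of $\alpha I+\sum_i\zeta_i^2\nabla^2c_i(u)$ and the derivative of $u\mapsto DF(u)^*w$. The first operator is invertible because the $c_i$ are convex. By Assumption 2.1, the mapping $u\mapsto DF(u)^*w$ sends closed balls contained in $O$ to compact sets. Its derivative is therefore compact [5, Prop. 8.2]. All other blocks have finite rank. Thus the Hessian is a compact perturbation of an invertible operator.

(b) The equations $\nabla_\Lambda\mathcal L=0$ and $\nabla_\omega\mathcal L=0$ give $A_1A_1^T+A_2A_2^T=I$ and $\|s\|_2^2+a^2+\|B\|_F^2=\Delta^2$. Hence $w\in K$. The equation $\nabla_\zeta\mathcal L=0$ gives $\zeta_ic_i(u)=0$ for all $i$, and so $\mathcal L(u,z)=L(u,w)$.

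Now $d(u,z)=0$ implies $u\in U_{\rm ad}$ and $L(u,w)=\Psi(u)$. Finally, $\nabla_u\mathcal L=0$ yields $-\nabla_uL(u,w)=\sum_i\zeta_i^2\nabla c_i(u)\in N(u)$. ∎

*Proof of Theorem 3.2.* We only consider pairs $(u,t)$ with $u\in U_{\rm ad}$, $\|u\|\le R$ and $r(u;t)\le1$, and we put $x(u;t)=(u,z(u;t))$. Lemma 3.3 and (2.7) give

$$\|\nabla\mathcal L(x(u;t))\|+d(x(u;t))\le C\,r(u;t). \tag{3.6}$$

By Theorem 3.1 and the boundedness of $z(u;t)$, every sequence $x(u_k;t_k)$ with $r(u_k;t_k)\to0$ has a norm convergent subsequence. Let $\Omega$ be the set of all limits arising in this way. If $\Omega$ is empty, then no pair has $r(u;t)\le\delta$ for small $\delta$, and there is nothing to prove.

Let $\Omega$ be nonempty. Given points $\bar x_k\in\Omega$, we can choose pairs with $r(u_k;t_k)\le1/k$ and $\|x(u_k;t_k)-\bar x_k\|\le1/k$. Hence $(\bar x_k)$ has a subsequence converging to a point of $\Omega$, so $\Omega$ is compact. By (3.6), we have $\nabla\mathcal L=0$ and $d=0$ on $\Omega$.

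In view of (2.1), $d$ is a Lipschitz semialgebraic function of the finitely many analytic functions $F(u)$, $\frac\alpha2\|u\|^2-\mathcal L(u,z)$ and $c_i(u)$. Together with Lemma 3.4(a), this shows that Lemma A.1 applies at every point of $\Omega$.

We cover $\Omega$ by finitely many of the resulting open neighborhoods. Let $V$ be the set of values of $\mathcal L$ at their centers, and let $\theta$ and $\beta$ be the smallest of the corresponding exponents. Lemma 3.4(b) yields $V\subset\Psi(\mathcal S)$.

For some $\delta\in(0,1]$, all points $x(u;t)$ with $r(u;t)\le\delta$ lie in the union of these neighborhoods. Otherwise a sequence of counterexamples would have a limit point in $\Omega$ outside this open set.

For such points, (A.1) and Lemma 3.3 give (3.1). The bound (A.2), Lemma 3.4(b) and (3.6) give (3.3). Since $\gamma(t)\le1$, we obtain (3.2) from (3.1) and (2.7). ∎

### 3.3. A Rate Beyond the Square Root

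Under quadratic growth, a comparison of objective values bounds the error of smoothed global minimizers by a multiple of $\gamma^{1/2}$. This order cannot be improved under quadratic growth alone; see Remark 5.3. A condition on the Hessian of $L$ gives a larger exponent, without uniqueness of multipliers or strict complementarity.

**Corollary 3.5.** *Let Assumptions 2.1 and 2.2 hold, $U_{\rm ad}\ni u_k\to u^*$ and $r_k=r(u_k;t_k)\to0$. Suppose that $\nabla_{uu}L(u^*,w)$ is positive definite for every multiplier $w$ at $u^*$. Then there are $C>0$ and $\theta\in(0,1]$ such that*

$$\|u_k-u^*\|\le C\,r_k^{(1+\theta)/2}\qquad\text{for all } k.$$

*Proof.* Put $w_k=w(u_k;t_k)$. As in Lemma 3.4(a), $\nabla_{uu}L(u^*,w)$ is a compact perturbation of $\alpha I$. Positive definiteness therefore implies coercivity. All limit points of $(w_k)$ are multipliers by Theorem 3.1. A subsequence argument provides $m>0$ such that $\nabla_{uu}L(\cdot,w_k)\succcurlyeq mI$ on the segment $[u_k,u^*]$ for all large $k$.

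The definition of $\chi$ gives $(\nabla_uL(u_k,w_k),u^*-u_k)_U\ge-r_k\|u_k-u^*\|$. By (2.1) and Taylor's formula,

$$\Psi(u^*)\ge L(u^*,w_k)\ge L(u_k,w_k)-r_k\|u_k-u^*\|+\tfrac m2\|u_k-u^*\|^2 .$$

We have $L(u_k,w_k)\to\Psi(u^*)$ by (2.7), and the set $V$ in Theorem 3.2 is finite. Hence (3.1) implies $|L(u_k,w_k)-\Psi(u^*)|\le Cr_k^{1+\theta}$ for large $k$. Solving the quadratic inequality for $\|u_k-u^*\|$ proves the claim for large $k$. Enlarging $C$ covers the remaining indices. ∎

## 4. Global Convergence of the Homotopy Method

We now prove the main result. We write

$$\gamma_k=\gamma(t_k),\qquad \Gamma_k=\sum_{j>k}\frac{\gamma_{j-1}-\gamma_j}{\varepsilon_j}\quad(k\ge1).$$

**Theorem 4.1.** *Let Assumptions 2.1–2.3 hold, and let $(u_k)$ be generated by Algorithm 2.1. Suppose that*

$$c_\varepsilon=\sup_{k\ge2}\ \varepsilon_{k-1}/\varepsilon_k<\infty\qquad\text{and}\qquad\Gamma_1<\infty. \tag{4.1}$$

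*Then $(u_k)$ has finite length and converges in norm to a stationary point $u^*$ of (1.2). There exist $C>0$ and $\theta,\beta\in(0,1]$ such that, for all $k\ge1$,*

$$\|u_k-u^*\|\le\sum_{j>k}\|u_j-u_{j-1}\|\le C(\varepsilon_k^\theta+\Gamma_k), \tag{4.2}$$

$$|\Psi(u_k)-\Psi(u^*)|\le C(\varepsilon_k^{1+\theta}+\gamma_k),\qquad{\rm dist}(u_k,\mathcal S)\le C(\varepsilon_k+\gamma_k)^\beta. \tag{4.3}$$

*If, in addition, $\nabla_{uu}L(u^*,w)$ is positive definite for every multiplier $w$ at $u^*$, then $\|u_k-u^*\|\le C(\varepsilon_k+\gamma_k)^{(1+\theta)/2}$.*

We use the following comparison lemma in the proof.

**Lemma 4.2.** *Let $(a_j)$ and $(b_j)$ be nonincreasing null sequences with $a_j\le b_j$ for all $j\ge k$, and let $(\varepsilon_j)$ be positive and nonincreasing. Then*

$$\sum_{j>k}\frac{a_{j-1}-a_j}{\varepsilon_j}\le\sum_{j>k}\frac{b_{j-1}-b_j}{\varepsilon_j}.$$

*Proof.* Insert $1/\varepsilon_j=1/\varepsilon_{k+1}+\sum_{i=k+1}^{j-1}(1/\varepsilon_{i+1}-1/\varepsilon_i)$ and exchange the sums, whose terms are nonnegative. The left-hand side becomes

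$$\frac{a_k}{\varepsilon_{k+1}}+\sum_{i>k}a_i\Big(\frac1{\varepsilon_{i+1}}-\frac1{\varepsilon_i}\Big),$$

which is nondecreasing in each $a_i$. The same identity holds for $(b_j)$. ∎

*Proof of Theorem 4.1.* Put $f_k=\widetilde\Psi(u_k;t_k)$. For $k\ge2$, the test (2.9) and Lemma 2.5(d) give

$$\rho\varepsilon_k\|u_k-u_{k-1}\|\le\widetilde\Psi(u_{k-1};t_k)-f_k\le f_{k-1}-f_k. \tag{4.4}$$

In particular, $\Psi(u_k)\le f_k\le f_1$. By Assumption 2.3, $(u_k)$ is bounded. Hence $(\Psi(u_k))$ is bounded, and $(f_k)$ decreases to a finite limit $f^*$.

We apply Theorem 3.2 with $R>\sup_k\|u_k\|$. Since $r(u_k;t_k)\le\varepsilon_k+\gamma_k\to0$, its estimates hold for all large $k$. The set $V$ is finite, so (3.2) shows that $f^*\in V$ and that $f^*$ is eventually the point of $V$ nearest to $f_k$. After enlarging $C$, we obtain

$$0\le f_k-f^*\le C(\varepsilon_k^{1+\theta}+\gamma_k)\qquad\text{for all } k\ge1. \tag{4.5}$$

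Combining (4.4), (4.5) and Lemma 4.2, we find that

$$\rho\sum_{j>k}\|u_j-u_{j-1}\|\le\sum_{j>k}\frac{f_{j-1}-f_j}{\varepsilon_j}\le C\sum_{j>k}\frac{\varepsilon_{j-1}^{1+\theta}-\varepsilon_j^{1+\theta}}{\varepsilon_j}+C\,\Gamma_k .$$

By (4.1),

$$\frac{\varepsilon_{j-1}^{1+\theta}-\varepsilon_j^{1+\theta}}{\varepsilon_j}\le\frac{c_\varepsilon(1+\theta)}{\varepsilon_{j-1}}\int_{\varepsilon_j}^{\varepsilon_{j-1}}x^\theta\,dx\le c_\varepsilon(1+\theta)\int_{\varepsilon_j}^{\varepsilon_{j-1}}x^{\theta-1}\,dx .$$

The sum of these terms over $j>k$ is at most $c_\varepsilon(1+\theta)\varepsilon_k^\theta/\theta$. Thus $(u_k)$ has finite length, converges to some $u^*$, and satisfies (4.2). Theorem 3.1 yields $u^*\in\mathcal S$.

From (2.7), we have $|f_k-\Psi(u_k)|\le C_0\gamma_k$, and so $f^*=\Psi(u^*)$. The estimates (4.3) follow from (4.5) and (3.3). The last assertion follows from Corollary 3.5, whose proof uses the same exponent $\theta$. ∎

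*Remark 4.3.* (a) Every parameter sequence admits tolerances satisfying (4.1). Fix $\varkappa\in(0,1)$, and take $\varepsilon_1=\gamma_1^\varkappa$ and $\varepsilon_k=\max\{\varepsilon_{k-1}/2,\gamma_{k-1}^\varkappa\}$. Then

$$\Gamma_k\le\int_0^{\gamma_k}x^{-\varkappa}\,dx=\frac{\gamma_k^{1-\varkappa}}{1-\varkappa}.$$

In particular, the parameters may decrease arbitrarily slowly, and their mutual ratios may oscillate.

(b) The update rule in [13, sect. 7] gives $\gamma_{k+1}=\gamma_k/10$. With $\varepsilon_k=\gamma_k^\varkappa$, the estimate (4.2) shows R-linear convergence of the outer iterates, even at degenerate stationary points.

(c) For the inner solvers of Remark 2.6(b), the inequality (4.4) holds with the length of the $k$th inner path. Hence the sequence of all inner iterates also has finite length and converges to $u^*$.

## 5. Sharpness of the Tolerance Condition

We show that the summability condition in (4.1) cannot be weakened for geometrically decreasing parameters.

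**Theorem 5.1.** *Let $q,\rho\in(0,1)$, $t_1>0$, and $t_{k+1}=(q\tau_k,q^2\nu_k,q\eta_k)$. Let $(\varepsilon_k)$ be a positive nonincreasing null sequence with $\sup_k\varepsilon_{k-1}/\varepsilon_k<\infty$. The following statements are equivalent.*

(i) $\sum_k\gamma_k/\varepsilon_k<\infty$.

(ii) *For every problem satisfying Assumptions 2.1–2.3, every sequence generated by Algorithm 2.1 with these parameters converges.*

*If (i) fails, there is a divergent run with $U_{\rm ad}=U=\mathbb R^3$ and $p=1$ in which each $u_k$, $k\ge1$, is a global minimizer of (2.4).*

*Proof.* Since $\gamma_{k-1}-\gamma_k=(1/q-1)\gamma_k$, condition (i) is equivalent to $\Gamma_1<\infty$. Theorem 4.1 shows that (i) implies (ii).

For the converse, let $u=(x,v)\in\mathbb R\times\mathbb R^2$, $\bar\mu=0$ and $\bar\Sigma=\Delta=1$. With a constant $A>0$ to be fixed below, define

$$\widehat J(u,\xi)=(\|v\|_2^2-1)^2+A(\xi-\tfrac35)x .$$

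Then $g(u)=Ax$ and $G(u)=0$, and $\Psi(u)=(\|v\|_2^2-1)^2+A(|x|-\frac35x)$ is coercive. Assumptions 2.1–2.3 hold with any $\alpha>0$. We have

$$\widetilde\Psi(u;t)=(\|v\|_2^2-1)^2+\sqrt\nu\,\phi(Ax/\sqrt\nu)+\kappa\tau\ln2,\qquad\phi(\ell)=\sqrt{\ell^2+4}-\tfrac35\ell .$$

The function $\phi$ is strictly convex with minimizer $3/2$. Put $\nu_0=\nu_1/q^2$ and, for $k\ge0$,

$$u_k=\big(3\sqrt{\nu_k}/(2A),\ \cos\vartheta_k,\ \sin\vartheta_k\big).$$

For any choice of the angles and each $k\ge1$, the point $u_k$ minimizes $\widetilde\Psi(\cdot;t_k)$. Hence (2.8) holds. Moreover,

$$\widetilde\Psi(u_{k-1};t_k)-\widetilde\Psi(u_k;t_k)=\sqrt{\nu_k}\,\big[\phi(3/(2q))-\phi(3/2)\big]=c\gamma_k,$$

where $c>0$ is independent of $k$ and $A$. We choose

$$A\ge\frac{3\rho\varepsilon_1}{qc},\qquad\vartheta_0=0,\qquad\vartheta_k=\vartheta_{k-1}+\min\Big\{1,\frac{c\gamma_k}{2\rho\varepsilon_k}\Big\}.$$

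Then

$$\rho\varepsilon_k\|u_k-u_{k-1}\|\le\rho\varepsilon_k\Big(\frac{3\gamma_k}{2qA}+\vartheta_k-\vartheta_{k-1}\Big)\le c\gamma_k,$$

which is (2.9). If (i) fails, then $\vartheta_k\to\infty$ with increments at most one. The points $(\cos\vartheta_k,\sin\vartheta_k)$ visit every closed arc of length one infinitely often, so $(u_k)$ diverges. ∎

Thus the choice $\varepsilon_k=k^2\gamma_k$ for large $k$ guarantees convergence, whereas $\varepsilon_k=k\gamma_k$ and $\varepsilon_k=\gamma_k$ do not.

The divergent run above exploits the freedom in choosing $u_k$. The next example shows that exact solves can cause divergence even when there is no such freedom.

*Example 5.2.* Let $U=\mathbb R$, $U_{\rm ad}=[1,2]$, $p=1$, $\bar\mu=\sigma_0=0$, $\bar\Sigma=\Delta=1$ and $\sigma_1=2$. Consider

$$\widehat J(u,\xi)=\tfrac12u+3\xi-\tfrac12u\xi^2 .$$

Assumptions 2.1–2.3 hold, and $g=3$, $G=E=-u$. Lemma 2.5 gives

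$$\widetilde\Psi'(u;t)=\frac12-\frac{s^2+b^2}2-\frac1{1+\exp(u/\tau)}=\frac\nu{\omega^2}-\frac1{1+\exp(u/\tau)}.$$

Let $\nu\le1$. From $(\omega+u)s=3$ and $|s|\le1$, we get $\omega\ge1$. From (2.6), we get $\omega\le3s+\sqrt{2\nu}(a+b)\le\sqrt{9+4\nu}\le4$. This leaves two regimes:

- If $\exp(-1/\tau)\le\nu/16$, then $\widetilde\Psi'>0$ on $[1,2]$, and $u=1$ is the only stationary point of (2.4).
- If $\nu<1/(1+\exp(2/\tau))$, then $\widetilde\Psi'<0$ on $[1,2]$, and $u=2$ is the only stationary point.

Halve all parameters in every iteration, and then reduce $\tau_k$ further for odd $k$ and $\nu_k$ further for even $k$, so that the two regimes alternate. For this strictly decreasing null sequence $(t_k)$, the exact method [13, Alg. 2.1] necessarily alternates between $1$ and $2$. For the same parameters, every run of Algorithm 2.1 with the tolerances of Remark 4.3(a) converges.

*Remark 5.3.* (a) If (i) holds, the run constructed in the proof of Theorem 5.1 satisfies $\|u_k-u^*\|\ge c'\Gamma_k$ for some $c'>0$ and all large $k$. It also satisfies $\Psi(u_k)-\Psi(u^*)=\frac35\sqrt{\nu_k}$. Hence the orders $\Gamma_k$ in (4.2) and $\gamma_k$ in the first estimate of (4.3) are attained.

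(b) Take $U_{\rm ad}=U=\mathbb R$, $\bar\mu=0$, $\bar\Sigma=\Delta=1$ and $\widehat J(u,\xi)=(\xi-\frac35)u^2$. Then $\Psi(u)=\frac25u^2$, and the minimizers of (2.4) are $\pm(3\sqrt\nu/2)^{1/2}$. For $\tau=\eta=\sqrt\nu$, their distance to the solution has order $\gamma^{1/2}$. Quadratic growth therefore cannot replace the hypothesis of Corollary 3.5.

## 6. Applications

We give a criterion for our assumptions in terms of the state equation and verify it for two nonlinear PDEs.

**Proposition 6.1.** *Let $U_0$, $Y$ and $Z$ be Banach spaces, and let the embedding $U\hookrightarrow U_0$ be compact. Let $e:Y\times U_0\times\mathbb R^p\to Z$ and $J_1:Y\times\mathbb R^p\to\mathbb R$ be analytic, and let $J(y,u,\xi)=J_1(y,\xi)+\frac\alpha2\|u\|^2$ with $\alpha>0$. Suppose that:*

1. *the equation $e(\cdot,u,\xi)=0$ has at most one solution for each $(u,\xi)\in U_0\times\mathbb R^p$, and it has a solution if $u\in U$;*
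2. *the derivative $e_y$ is boundedly invertible at every solution.*

*Then Assumption 2.1 holds with $O=U$, and $F$ is analytic. If $J_1\ge0$ and $\sigma_0=0$, then $\Psi$ is coercive.*

*Proof.* By the analytic implicit function theorem [5, sect. 15], the set of $(u,\xi)\in U_0\times\mathbb R^p$ for which a solution exists is open. By uniqueness, $S$ is analytic on this set, which contains $U\times\mathbb R^p$. The function $J_1(S(u,\xi),\xi)$ and its derivatives with respect to $\xi$ are analytic there as well.

Thus $F=F_0\circ\iota$, where $\iota$ is the embedding and $F_0$ is analytic on an open subset of $U_0$ containing $U$. If $u_k\rightharpoonup u$ in $U$, then $\iota u_k\to\iota u$ in $U_0$. Hence $F(u_k)\to F(u)$ and $DF(u_k)=DF_0(\iota u_k)\iota\to DF(u)$.

If $J_1\ge0$ and $\sigma_0=0$, then $\varphi,\psi\ge0$, and so $\Psi(u)\ge\frac\alpha2\|u\|^2$. ∎

### 6.1. A Steady Burgers' Equation

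The problem in [13, sect. 7.1] has $U_{\rm ad}=U=L^2(0,1)$, $J_1(y)=\frac12\|y-1\|_{L^2}^2$, and the state equation

$$-\epsilon(\xi)y''+yy'=u+\xi_2/100,\qquad y(0)=1+\xi_3/1000,\qquad y(1)=\xi_4/1000,$$

with viscosity $\epsilon(\xi)=10^{\xi_1-2}$. We take $Y=H^1(0,1)$, $U_0=H^{-1}(0,1)$ and $Z=U_0\times\mathbb R^2$. The mapping $e$ is analytic, since it is a continuous polynomial in $(y,u)$ with coefficients analytic in $\xi$. A weak solution exists for every $u\in L^2(0,1)$ and every $\xi$ [18, sect. 2.3].

We verify uniqueness and invertibility for every positive viscosity. Let $b\in C[0,1]$, and let $v\in H_0^1(0,1)$ solve $-\epsilon v''+(bv)'=0$. Then $-\epsilon v'+bv=c$ for a constant $c$. With $\Phi(x)=\exp(-\epsilon^{-1}\int_0^xb)$, we get

$$(\Phi v)'=-c\,\Phi/\epsilon .$$

Integration over $(0,1)$ gives $c=0$, and therefore $v=0$.

The difference of two solutions $y_1,y_2$ satisfies this equation with $b=(y_1+y_2)/2$, which proves uniqueness. The choice $b=y$ shows that $e_y$ is injective. Since $e_y$ is a compact perturbation of the isomorphism $v\mapsto(-\epsilon v'',v(0),v(1))$, it is boundedly invertible.

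By Proposition 6.1, Assumptions 2.1–2.3 hold for $\sigma_0=0$, the value used in [13]. Theorem 4.1 thus applies to this problem for all $\alpha,\Delta,\sigma_1>0$.

### 6.2. A Semilinear Elliptic Equation

Let $\mathsf D\subset\mathbb R^{d}$, $d\le3$, be a bounded Lipschitz domain, and let $b_1,\dots,b_p\in L^\infty(\mathsf D)$. Consider

$$-{\rm div}\Big(\exp\Big(\sum_{i=1}^p\xi_ib_i\Big)\nabla y\Big)+y^3=u,\qquad y\in Y=H_0^1(\mathsf D),$$

with $U=L^2(\mathsf D)$, $U_0=Z=H^{-1}(\mathsf D)$, and a quadratic tracking functional $J_1\ge0$.

The mapping $e$ is analytic, because $Y\hookrightarrow L^4(\mathsf D)$ and the exponential is analytic on $L^\infty(\mathsf D)$. Strong monotonicity gives unique solvability, and the Lax–Milgram lemma gives invertibility of $e_y$. Theorem 4.1 applies if $U_{\rm ad}$ is a closed ball of positive radius, or if $U_{\rm ad}=U$ and $\sigma_0=0$.

## 7. Conclusions

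Under Assumptions 2.1–2.3, the inexact homotopy method converges in norm to a single stationary point of the approximated DROP whenever its tolerances satisfy (4.1). For geometric parameter updates, the summability condition is exact. The proof treats all smoothed problems as perturbations, of the size of the smoothing error, of the critical point equation of one analytic function.

The limit is stationary for (1.2) and need not be a global minimizer. The exponents $\theta$ and $\beta$ depend on the problem and are not explicit. Pointwise control bounds in $L^2$ are covered by Theorem 3.1 but not by Theorems 3.2 and 4.1. We have not verified our assumptions for the unsteady example in [13, sect. 7.2].

## Appendix A. Łojasiewicz–Simon Inequalities

The bound (A.1) below is the Łojasiewicz–Simon inequality [8, 15]. We include its standard proof, because the same reduction yields (A.2). We use two finite-dimensional results of Łojasiewicz; see [2, sect. 6].

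(Ł1) If $\ell$ is analytic near $0\in\mathbb R^m$ and $\nabla\ell(0)=0$, then $|\ell(v)-\ell(0)|\le C\|\nabla\ell(v)\|^{1+\theta}$ near $0$ for some $\theta\in(0,1]$.

(Ł2) If $f\ge0$ is continuous and subanalytic on a closed ball in $\mathbb R^m$ and has a zero, then ${\rm dist}(v,f^{-1}(0))\le Cf(v)^\beta$ on this ball for some $\beta\in(0,1]$.

**Lemma A.1.** *Let $\mathcal H$ be a Hilbert space, and let $\mathcal L$ be a real-valued analytic function near $\bar x\in\mathcal H$. Suppose that $\nabla\mathcal L(\bar x)=0$ and that $\nabla^2\mathcal L(\bar x)$ is Fredholm. Let $d\ge0$ be a Lipschitz semialgebraic function of finitely many functions that are analytic near $\bar x$, and let $d(\bar x)=0$. Then there are $C>0$ and $\theta,\beta\in(0,1]$ such that, for all $x$ near $\bar x$,*

$$|\mathcal L(x)-\mathcal L(\bar x)|\le C\|\nabla\mathcal L(x)\|^{1+\theta}, \tag{A.1}$$

$${\rm dist}\big(x,\{\nabla\mathcal L=0,\ d=0\}\big)\le C\big(\|\nabla\mathcal L(x)\|+d(x)\big)^\beta. \tag{A.2}$$

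*Proof.* Let $\Pi$ be the orthogonal projection onto the finite-dimensional kernel $\mathcal H_0$ of $\nabla^2\mathcal L(\bar x)$. The Hessian is self-adjoint with closed range, so $\nabla^2\mathcal L(\bar x)+\Pi$ is invertible. Hence $x\mapsto\nabla\mathcal L(x)+\Pi(x-\bar x)$ has an analytic, Lipschitz continuous local inverse $\Theta$ with $\Theta(0)=\bar x$.

For $x$ near $\bar x$, put $v=\Pi(x-\bar x)$ and $\hat x=\Theta(v)$. Since $x=\Theta(v+\nabla\mathcal L(x))$, we have

$$\|x-\hat x\|\le C\|\nabla\mathcal L(x)\|. \tag{A.3}$$

The mappings $\nabla\mathcal L$ and $d$ are Lipschitz continuous near $\bar x$. Together with (A.3), this yields

$$\begin{gathered}\|\nabla\mathcal L(\hat x)\|\le C\|\nabla\mathcal L(x)\|,\qquad d(\hat x)\le d(x)+C\|\nabla\mathcal L(x)\|,\\ |\mathcal L(x)-\mathcal L(\hat x)|\le C\|\nabla\mathcal L(x)\|^2 .\end{gathered}\tag{A.4}$$

The function $\ell=\mathcal L\circ\Theta|_{\mathcal H_0}$ is analytic, and $\|\nabla\ell(v)\|\le C\|\nabla\mathcal L(\hat x)\|$. Now (Ł1) and (A.4) imply (A.1).

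On a small closed ball about $0$ in $\mathcal H_0$, define

$$f(v)=\|\nabla\mathcal L(\Theta(v))\|+d(\Theta(v)).$$

The vector $\nabla\mathcal L(\Theta(v))=v-\Pi(\Theta(v)-\bar x)$ lies in $\mathcal H_0$. Hence $f$ is a continuous semialgebraic function of finitely many functions that are analytic near the ball, and so it is subanalytic. Moreover, $f(0)=0$, and $\Theta$ maps $f^{-1}(0)$ into $\{\nabla\mathcal L=0,\ d=0\}$.

By (Ł2) and the Lipschitz continuity of $\Theta$, the distance of $\hat x$ to the latter set is at most $Cf(v)^\beta$. Combining this with (A.3) and (A.4) gives (A.2). ∎
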